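# How Many Assignments Does a Robust Lottery Need? Limits of Welfare Guarantees under Uncertain Affinities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cousins, Payan and Zick assign reviewers to $n$ papers when the affinity scores are only known to lie in a convex set of $\mathcal L_1$ diameter $L$. Their algorithm produces a lottery over assignments whose expected welfare is within $L/n$ of the true optimum. We study how far this guarantee can be improved, given an oracle for linear optimization over the set.

The best possible constant in front of $L/n$ is $1/2$. Some single assignment always attains it, and a lottery attains it in polynomial time up to an arbitrarily small additive error. Our main result is that a small lottery attaining it cannot be found efficiently. For lotteries over a fixed number $s$ of assignments, the best polynomial-time constant lies between
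$$\frac12+\frac1{2(s+2\sqrt s-1)}\qquad\text{and}\qquad\frac12+\frac1{2s}.$$
Hence $(1+o(1))/(2\varepsilon)$ assignments are necessary and sufficient for the constant $1/2+\varepsilon$. The lower bound is unconditional in the oracle model. Unless NP = RP, it also holds when the algorithm is given the oracle's code. For $s=1$ we improve the upper bound to $9/10$. When the diameter is replaced by the largest uncertainty in any one assignment's total score, the constant for every fixed $s$ is exactly $2$, twice that for unrestricted lotteries.

**Keywords:** Peer Review · Robust Optimization · Randomized Rounding · Lower Bounds

## 1 Introduction

Large conferences match reviewers to papers by maximizing a sum of estimated affinity scores. The estimates come from sparse bids and imperfect text models, so an assignment that looks best may be far from best.

Cousins, Payan and Zick [6] model this problem as Reviewer Assignment under Uncertainty (RAU). The organizer builds a convex set that probably contains the true scores, and maximizes worst-case welfare over that set. RAU is NP-hard, so their algorithm, Robust Reviewer Assignment (RRA), solves a fractional relaxation and rounds it at random. They justify RRA by its *true welfare gap*: in expectation over the rounding, it loses at most $L/n$ against an organizer who knows the scores.

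The expectation may range over thousands of assignments, while a conference uses only one. The slides accompanying [6] ask for the precise trade-offs in rounding, and whether rounding can come with a welfare guarantee of its own. We study these questions by limiting the number of assignments over which the guarantee may average.

### 1.1 Our Contributions

We measure the gap against the diameter $L$, as in [6]. We also use the *width* $w\le L$, the largest range of total scores that one assignment can have over the uncertainty set. The table gives the best constant multiplying $L/n$ or $w/n$.

| Running time | Output | Diameter | Width |
|---|---|---|---|
| Unlimited | One assignment, or any lottery | $1/2$ | $1$ |
| Polynomial | Any lottery | $1/2$ | $1$ |
| Polynomial | Lottery over $s$ assignments, $s$ fixed | $\frac12+\frac{1-O(s^{-1/2})}{2s}$ | $2$ |
| Polynomial | One assignment | between $3/4$ and $9/10$ | $2$ |

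The polynomial-time rows concern general convex sets accessed through linear optimization, and they allow an arbitrarily small additive error.

Our main result is the lower bound in the last two rows (Theorem 6). Together with the first two rows, it shows that lotteries are needed here for a purely computational reason. For the width, it shows that no efficient rounding of RRA to a fixed number of assignments has a better constant than optimizing for an arbitrary point of the uncertainty set.

The diameter upper bounds come from changing RRA's objective (Proposition 2 and Theorem 4) and its ascent direction (Theorem 5). We do not determine the exact diameter constant for a given $s$. Proofs appear in the appendix.

### 1.2 Related Work

To our knowledge, the bound in [6] is the best previous guarantee in terms of the diameter. Lobo et al. [13] give faster methods for the fractional problem and extend it to group fairness. They also obtain assignments by randomized rounding.

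The worst-case true welfare gap is a maximum regret. Work on minmax regret usually compares a solution with the optimal regret, whereas we compare it with the size of the uncertainty set. For interval uncertainty, the midpoint gives a 2-approximation [10], and Kasperski and Zieliński [11] recently showed that beating $4/3$ for assignment is hard under the Unique Games Conjecture. Mastin et al. [14] compute optimal lotteries for intervals and for explicit lists of scenarios. They also show that evaluating regret over general convex sets is NP-hard (see also [1]).

Lotteries for the maximin objective are studied in [12], and the related problem of choosing a bounded number of solutions in [5]. Buchheim [4] proves lower bounds when the feasible set is given by an oracle. Our feasible set is explicit.

Several of our tools are borrowed. Hiding a random direction from an oracle is standard in computational convexity [3]. Using list-decodable codes to turn an oracle bound into computational hardness is due to Dobzinski and Vondrák [7], and our decoder follows the approach to concatenated codes in [9]. Maximizing the worst-case advantage over a baseline appears in safe policy improvement [15].

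## 2 The True Welfare Gap

There are $n$ papers, $m$ reviewers and $N=nm$ pairs, indexed by $e$. The nonempty set $\mathcal A\subseteq\{0,1\}^{n\times m}$ consists of the assignments that meet the papers' demands exactly and respect reviewer loads and conflicts. Each assignment has $K$ ones. The convex hull $\tilde{\mathcal A}$ is described by a totally unimodular system. Welfare is $\mathrm W(A,S)=\langle A,S\rangle/n$, and $J$ denotes the all-ones matrix.

The uncertainty set $\mathcal S\subseteq[0,1]^{n\times m}$ is nonempty, compact and convex. Its diameter and width are
$$L=\max_{S,S'\in\mathcal S}\|S-S'\|_1,\qquad w=\max_{A\in\mathcal A}\ \max_{S,S'\in\mathcal S}\langle A,S-S'\rangle .$$
The width can be much smaller. A Euclidean ball of radius $\rho$ has $L=2\rho\sqrt N$ and $w=2\rho\sqrt K$.

**Definition 1 (Lotteries and Regret).** An *$s$-lottery* is a distribution over at most $s$ assignments, with arbitrary probabilities. We identify a lottery with its mean $X\in\tilde{\mathcal A}$. Its *regret* is
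$$\operatorname{Reg}(X)=\max_{S\in\mathcal S}\ \max_{A\in\mathcal A}\ \langle A-X,S\rangle .$$

Thus $\operatorname{Reg}(X)/n$ is the largest expected true welfare gap consistent with $\mathcal S$, and the guarantee of [6] reads $\operatorname{Reg}(X)\le L$. If the true scores are only within $\mathcal L_1$ distance $\gamma$ of $\mathcal S$, the gap is at most $(\operatorname{Reg}(X)+\gamma)/n$.

An algorithm may use randomness to find its lottery. The lottery it outputs is then judged against every $S\in\mathcal S$. In particular, the case $s=1$ asks for a guarantee on the realized assignment.

Algorithms access $\mathcal S$ through an *adversary*. Given a rational matrix $U$, it returns a minimizer of $\langle U,S\rangle$ over $\mathcal S$, of polynomial bit length. We allow $U$ to have negative entries, so the adversary can also maximize. This is more than RRA uses, and it is necessary for beating the constant 1. If $\mathcal S$ is the segment from $0$ to an unknown unit vector, then $0$ answers every nonnegative query.

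A useful benchmark is the *plug-in* assignment $A^0$, which is optimal for an arbitrary $S^0\in\mathcal S$. Since $\langle A-A^0,S\rangle\le\langle A-A^0,S-S^0\rangle$, it satisfies
$$\operatorname{Reg}(A^0)\le\min\{L,2w\}.\tag{1}$$

## 3 Improving the Guarantee

### 3.1 A Centered Objective

RRA maximizes $\psi(X)=\min_{S\in\mathcal S}\langle X,S\rangle$. We compare it with the *centered* objective
$$\varphi(X)=\min_{S\in\mathcal S}\langle X-J/2,\ S\rangle .$$

**Proposition 2 (Regret of Maximin Solutions).** *Every $X\in\tilde{\mathcal A}$ satisfies*
$$\operatorname{Reg}(X)\le \frac L2+\max_{A\in\mathcal A}\varphi(A)-\varphi(X)
\quad\text{and}\quad
\operatorname{Reg}(X)\le w+\max_{A\in\mathcal A}\psi(A)-\psi(X).$$

A maximizer of $\varphi$, over either $\mathcal A$ or $\tilde{\mathcal A}$, therefore has regret at most $L/2$. A maximizer of $\psi$ has regret at most $w$.

**Example 3 (Tightness).** Suppose one paper needs one reviewer. If $\mathcal S$ is the probability simplex, then $L=2$, $w=1$, and every lottery has regret at least $1-1/m$. So the constants $1/2$ and $1$ are optimal.

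Now let $m=2$ and $\mathcal S=\{(\varepsilon,t):0\le t\le1\}$, so that $L=1$. The maximizer of $\psi$ picks the first reviewer and has regret $1-\varepsilon$. So the diameter bound of [6] is tight for RRA's objective.

### 3.2 Small Lotteries

We can maximize $\varphi$ over $\tilde{\mathcal A}$ and then round each entry to a neighboring multiple of $1/s$. This lowers $\varphi$ by at most $L/(2s)$ in expectation.

**Theorem 4 (Lotteries over $s$ Assignments).** *Given $s\ge1$, $\varepsilon>0$ and an adversary, a deterministic algorithm finds*

1. *a lottery with regret at most $L/2+\varepsilon$, and one with regret at most $w+\varepsilon$;*
2. *an $s$-lottery with regret at most $\left(\frac12+\frac1{2s}\right)L+\varepsilon$.*

*Its running time is polynomial in the input size, $s$ and $1/\varepsilon$.*

For $s=1$ this only matches (1). We do better by rounding at every step of the ascent and letting the adversary's responses to the rounded assignments determine the next step.

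**Theorem 5 (A Single Assignment).** *Given $\varepsilon>0$ and an adversary, a deterministic algorithm finds an assignment with regret at most $\frac9{10}L+\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.*

Neither algorithm needs to know $L$ or to evaluate regret.

## 4 Lower Bounds for Small Lotteries

**Theorem 6 (Hardness of Small Lotteries).** *Fix an integer $s\ge1$ and positive constants*
$$c<\frac12+\frac1{2(s+2\sqrt s-1)},\qquad c'<2 .$$
*Consider the task of finding an $s$-lottery with regret at most $cL+1$, or the task of finding one with regret at most $c'w+1$. Success is required with probability at least $2/3$ on every instance. For each task:*

1. *Every randomized algorithm that accesses $\mathcal S$ only through the adversary makes $2^{\Omega(n)}$ calls in the worst case.*
2. *Unless NP = RP, there is no randomized polynomial-time algorithm, even if the input includes the code of a deterministic polynomial-time adversary.*

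*Both statements hold when $\mathcal S$ is a polytope, $m$ is a constant, there are no conflicts, and reviewer loads do not bind.*

The lower bounds also hold with unit loads. Give each paper a private copy of the reviewers, and declare all other pairs conflicts with score zero.

To see the idea, let $s=1$ and let each paper need one of two reviewers. Choose a secret random assignment $H$. Put into $\mathcal S$ all matrices $T\in[0,1]^{n\times2}$ that average $1/2$ both on and off $H$, together with their translates $T+2H-J$.

Before rescaling into the unit cube, this set has diameter $2n$. If an assignment $A$ is uncorrelated with $H$, then the translate of $T=J-A$ gives $H$ a total score of $3n/2$ and gives $A$ zero. The ratio of regret to diameter is thus $3/4$. After we enlarge the set slightly, a query that is uncorrelated with $H$ can be answered without knowing $H$.

For larger $s$, we replace the translation by an affine map in each coordinate. Its average over the choice of $H$ is the identity, which keeps $H$ hidden.

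**Corollary 7 (Optimal Lottery Size).** *As $\varepsilon\to0$, the least $s$ for which an $s$-lottery with regret at most $(\frac12+\varepsilon)L+1$ can always be found with polynomially many adversary calls is*
$$\frac{1+O(\sqrt\varepsilon)}{2\varepsilon}.$$
*If NP ≠ RP, the same holds for polynomial-time algorithms given the adversary's code.*

## 5 Conclusion

The true welfare guarantee of [6] can be improved by a factor of two and no more. An efficient algorithm limited to $s$ assignments pays an extra $(1-o(1))L/(2s)$ in worst-case regret, although a single assignment without this loss always exists.

Two questions remain. The first is the exact constant for one assignment, which lies in $[3/4,9/10]$. The second is whether the lower bounds hold for explicitly listed halfspaces or for intersections of ellipsoids. They cannot hold for a centrally symmetric set with a known center, since plugging in the center halves both bounds in (1).

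## A Proofs

### A.1 Upper Bounds

**Proof of Proposition 2.** The entries of $A-J/2$ are $\pm1/2$, so $\langle A-J/2,\cdot\rangle$ varies by at most $L/2$ on $\mathcal S$. Hence
$$\langle A-X,S\rangle=\langle A-J/2,S\rangle-\langle X-J/2,S\rangle\le\varphi(A)+L/2-\varphi(X).$$
Likewise, $\langle A,S\rangle\le\psi(A)+w$ and $\langle X,S\rangle\ge\psi(X)$. ∎

The algorithms use two standard facts.

*Ascent* [17]. Let $G_1,\dots,G_I\in[-1,1]^{n\times m}$ be chosen adaptively. Let $Y_1\in\tilde{\mathcal A}$, and let $Y_{i+1}$ be the Euclidean projection of $Y_i+G_i/\sqrt I$ onto $\tilde{\mathcal A}$. Then
$$\frac1I\sum_{i=1}^I\langle G_i,A-Y_i\rangle\le\frac N{\sqrt I}\qquad\text{for all }A\in\tilde{\mathcal A}.\tag{2}$$
Rounding each point to a fine grid before projecting keeps bit lengths polynomial and adds an arbitrarily small error. So $I=O(N^2/\varepsilon^2)$ steps make the left side at most $\varepsilon$.

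*Rounding.* Given $X\in\tilde{\mathcal A}$ and $s$, we can list in polynomial time a distribution over $s$-tuples of assignments whose average $Z$ satisfies
$$\mathbb EZ=X,\qquad \lfloor sX_e\rfloor\le sZ_e\le\lceil sX_e\rceil\quad\text{for all }e.\tag{3}$$
Indeed, intersecting $s\tilde{\mathcal A}$ with these integer bounds gives an integral polytope, by total unimodularity. Write $sX$ as a convex combination of at most $N+1$ of its vertices. Each vertex $M$ is a sum of $s$ assignments [2]. To find them, subtract a vertex of the nonempty integral polytope $\{B\in\tilde{\mathcal A}:M-B\in(s-1)\tilde{\mathcal A}\}$ and repeat.

**Proof of Theorem 4.** The adversary's answer to $Y_i-J/2$ is a supergradient of the concave function $\varphi$ at $Y_i$. Use it as $G_i$. By (2), the best iterate $X$ has $\varphi(X)\ge\max_{\tilde{\mathcal A}}\varphi-\varepsilon$. The same method applies to $\psi$. Proposition 2 and (3) with $s=1$ give part 1.

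For part 2, round $X$ by (3). Let $T_Z\in\mathcal S$ attain $\varphi(Z)$, and put $\bar T=\mathbb ET_Z\in\mathcal S$. Let $C_e=(\lfloor sX_e\rfloor+\frac12)/s$, so that $\|Z-C\|_\infty\le1/(2s)$. Using $\mathbb EZ=X$ and $\mathbb E(\bar T-T_Z)=0$, we get
$$\varphi(X)-\mathbb E\varphi(Z)\le\mathbb E\langle Z-J/2,\bar T-T_Z\rangle=\mathbb E\langle Z-C,\bar T-T_Z\rangle\le\frac L{2s}.$$
Return the uniform lottery on the listed tuple with the largest $\varphi(Z)$, and apply Proposition 2. ∎

**Proof of Theorem 5.** Put $\lambda=0.77$ and $\mu=0.13$. Given $Y\in\tilde{\mathcal A}$, apply (3) with $s=2$ and order the pair at random. This gives exchangeable assignments $B,B'$ with
$$\mathbb EB=Y,\qquad\Pr(B_e\ne B'_e)=2\min\{Y_e,1-Y_e\}.$$
Let $T,T'\in\mathcal S$ attain $\varphi(B),\varphi(B')$, using one fixed answer for each assignment. For $j\in\{0,1\}$, define
$$u_{e,j}=\max_{\sigma\in[0,1]}\Big[(j-\tfrac12)\sigma-\lambda\,\mathbb E|\sigma-T_e|\Big],\qquad
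\Lambda_Y(X)=\sum_e\big(X_eu_{e,1}+(1-X_e)u_{e,0}\big).$$
Each maximum is found by checking $0$, $1$ and the listed values of $T_e$. The function $\Lambda_Y$ is affine, and its gradient has entries in $[0,1]$. We claim that for all $A\in\mathcal A$ and $S\in\mathcal S$,
$$\langle A-J/2,S\rangle\le\Lambda_Y(A)+\lambda L,\qquad\Lambda_Y(Y)\le\mathbb E\varphi(B)+\mu L.\tag{4}$$

Assume (4) for now. Run the ascent with $G_i=\nabla\Lambda_{Y_i}$. Among the assignments listed in all steps, return the one, $\hat B$, with the largest $\varphi$. Averaging (4) over the steps and using (2) gives
$$\langle A-J/2,S\rangle\le\varphi(\hat B)+(\lambda+\mu)L+\varepsilon\le\langle\hat B-J/2,S\rangle+0.9L+\varepsilon,$$
which is the theorem.

The first inequality in (4) follows by taking $\sigma=S_e$ in each coordinate. For the second, fix $e$, drop it from the notation, and write $p=Y_e$ and $q=1-p$. After summing over $e$, it suffices to show that for all $\sigma_0,\sigma_1\in[0,1]$,
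$$\frac{p\sigma_1-q\sigma_0}2-\mathbb E\big[(B-\tfrac12)T\big]\le\lambda\big(p\,\mathbb E|\sigma_1-T|+q\,\mathbb E|\sigma_0-T|\big)+\mu\,\mathbb E|T-T'|.\tag{5}$$

We may assume that $\sigma_0,\sigma_1,T,T'$ are $0/1$-valued. The general case follows by thresholding all four at $t$ and integrating over $t\in[0,1]$. We may also assume $p\le q$. Indeed, (5) is unchanged if we complement $B,B',T,T'$, exchange $p$ and $q$, and replace $(\sigma_0,\sigma_1)$ by $(1-\sigma_1,1-\sigma_0)$.

Let $d=\Pr(T=B)$. The left side of (5) equals $\frac12(p\sigma_1+q(1-\sigma_0)-d)$. If $(\sigma_0,\sigma_1)=(1,0)$, this is nonpositive. If $\sigma_0=\sigma_1$, it is at most $\frac12\Pr(T\ne\sigma_0)$, and (5) holds because $\lambda\ge\frac12$.

The remaining case is $(\sigma_0,\sigma_1)=(0,1)$. We have $\Pr(T=1)\ge(q-d)^+$. Also, $T\ne T'$ whenever $B\ne B'$, $T\ne B$ and $T'\ne B'$, so $\Pr(T\ne T')\ge2(p-d)^+$. It is therefore enough that
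$$\lambda\big(p+(q-p)(q-d)^+\big)+2\mu(p-d)^+-\frac{1-d}2\ge0 .$$
This is clear for $d\ge q$. The expression is affine in $d$ on $[0,p]$ and on $[p,q]$. At $d=0$ and $d=p$ it equals, respectively,
$$0.27-1.28p+1.54p^2\qquad\text{and}\qquad0.27-1.81p+3.08p^2 .$$
The discriminants are $-0.0248$ and $-0.0503$, so both quadratics are positive. ∎

### A.2 The Hard Instances

Each paper needs $k$ of the $m$ reviewers, where $sk<m$, and there are no other constraints. Put
$$\theta=k/m,\qquad f=1-s\theta,\qquad K=\theta N.$$
Identify the reviewers with $\mathbb Z_m$. A vector $h\in\mathbb Z_m^n$ defines the assignment $H$ that gives paper $p$ the reviewers $h_p,\dots,h_p+k-1$.

Fix $\eta\in(0,1)$ and let $\kappa=\lceil\eta n\rceil$. A *test* is a matrix $Y\in[-1,1]^{n\times m}$. It *detects* $h$ if $|\langle Y,H-\theta J\rangle|>\eta n$. For uniform $h$, the rows contribute independent terms of mean zero, each with range at most $m$. By Hoeffding's inequality,
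$$\Pr_h(Y\text{ detects }h)\le2\exp(-2\eta^2n/m^2).\tag{6}$$

We use two choices of parameters $(a,b)$:

- For the **diameter**, $(a,b)=(1,1/\theta)$.
- For the **width**, $(a,b)=(2,2)$, with $k=1$ and $m\ge3$.

Define
$$\Delta(t)=\frac{a+(b-a-1)t}{1-\theta},\qquad\Psi(T)_e=T_e+(H_e-\theta)\Delta(T_e).$$
In both cases $0\le\Delta\le m$ on $[0,1]$. Where $H_e=1$, we have $\Psi(T)_e=a+(b-a)T_e$. Where $H_e=0$, the slope in $T_e$ is $(1-\theta(b-a))/(1-\theta)$. Both slopes lie in $[0,m]$.

Now let
$$\begin{aligned}
\mathcal T&=\{T\in[0,1]^{n\times m}:\langle J,T\rangle=fN\},\\
\mathcal T_h&=\{T\in\mathcal T:T\text{ does not detect }h\},\\
\mathcal P_h&=\{\Psi(T):T\in\mathcal T,\ \langle H,T\rangle=fK\},\\
\mathcal Z&=\{Z:\|Z\|_\infty\le4m,\ \|Z\|_1\le4m\kappa\}.
\end{aligned}$$
The *null* and *planted* uncertainty sets are the polytopes
$$\mathcal S_\varnothing=\mathcal T+\mathcal Z,\qquad\mathcal S_h=\operatorname{conv}\big(\mathcal P_h\cup(\mathcal T_h+\mathcal Z)\big).$$

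Their entries lie in $[-4m,4m+1]$. The map $S\mapsto(S+4mJ)/(8m+1)$ moves them into the unit cube. All assignments have $K$ ones, so this map divides regret, $L$ and $w$ by the same constant. We work with the unscaled sets.

The matrices $T$ in the definition of $\mathcal P_h$ average $f$ both on and off $H$. Since $\Delta$ is affine, every $S\in\mathcal P_h$ satisfies
$$\langle J,S\rangle=fN,\qquad\langle H,S\rangle=vK,\qquad\text{where }v=a+(b-a)f.\tag{7}$$

**Lemma 8 (Answering without the Secret).** *Given $U$, one can compute in polynomial time, without knowing $h$, a maximizer $S^\circ$ of $\langle U,\cdot\rangle$ over $\mathcal S_\varnothing$ and two tests. If neither test detects $h$, then $S^\circ$ is also a maximizer over $\mathcal S_h$.*

*Proof.* Let $T^\circ$ indicate the $fN$ largest entries of $U$, and let $\nu$ be the smallest of these entries. Let $D$ index the $\kappa$ largest absolute values in $U$. Write $\tau$ for the least of these absolute values and $\Sigma$ for their sum.

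Let $Z^\circ$ equal $4m\operatorname{sign}(U)$ on $D$ and zero elsewhere. Then $S^\circ=T^\circ+Z^\circ$ is a maximizer over $\mathcal S_\varnothing$, and $\langle U,Z^\circ\rangle=4m\Sigma$.

At least $fN\ge n\ge\kappa$ entries of $U$ are at least $\nu$. At least $(1-f)N\ge n\ge\kappa$ entries are at most $\nu$. Hence $|\nu|\le\tau$. Put $V=U-\nu J$, so that $|V_e|\le2|U_e|$ on $D$ and $|V_e|\le2\tau$ off $D$.

The first test is $T^\circ$. The second is zero on $D$ and equals $V_e\Delta(T^\circ_e)/(2m\tau)$ off $D$. If $\tau=0$, then $V$ vanishes off $D$ and we take the second test to be zero.

Suppose neither test detects $h$. Then $S^\circ\in\mathcal T_h+\mathcal Z\subseteq\mathcal S_\varnothing$, so it only remains to compare $S^\circ$ with each $S\in\mathcal P_h$. The matrix $V$ is nonnegative where $T^\circ=1$ and nonpositive where $T^\circ=0$. Since $\Psi$ is entrywise nondecreasing, $\langle V,S\rangle\le\langle V,\Psi(T^\circ)\rangle$. By (7), $S$ and $T^\circ$ have the same sum. Therefore
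$$\langle U,S-T^\circ\rangle=\langle V,S-T^\circ\rangle\le\sum_eV_e\,\Delta(T^\circ_e)(H_e-\theta)\le2m\Sigma+2m\tau\eta n\le4m\Sigma.$$
The two terms bound the sums on and off $D$, and the last step uses $\tau\eta n\le\tau\kappa\le\Sigma$. Thus $\langle U,S\rangle\le\langle U,S^\circ\rangle$. ∎

**Lemma 9 (Good Small Lotteries Detect the Secret).** *Given an $s$-lottery $X$, one can compute two tests in polynomial time without knowing $h$. If neither detects $h$, then $\operatorname{Reg}(X)\ge vK-3m\eta n$ over $\mathcal S_h$.*

*Proof.* Each row of $X$ has at most $sk$ nonzero entries. Choose a $0/1$ matrix $T$ with $m-sk$ ones in each row, all outside the support of $X$. Then $T\in\mathcal T$. The tests are $X$ and $T$.

If neither detects $h$, then
$$\langle X,\Psi(T)\rangle=\Delta(0)\langle X,H-\theta J\rangle\le m\eta n,\qquad|\langle H,T\rangle-fK|\le\eta n .$$
Move mass at most $\eta n$ between the entries on and off $H$ to obtain $T'\in\mathcal T$ with $\langle H,T'\rangle=fK$. Then $S=\Psi(T')$ lies in $\mathcal P_h$.

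Since $\|T'-T\|_1\le2\eta n$ and the slopes of $\Psi$ are at most $m$, we have $\langle X,S\rangle\le3m\eta n$. By (7), $\langle H,S\rangle=vK$. ∎

**Lemma 10 (Size of the Planted Set).** *With the diameter parameters, $\mathcal S_h$ has*
$$L\le2N\big(\theta(1-f)+(1-\theta)f\big)+9m\kappa .$$
*With the width parameters, it has $w\le\big(1+\frac{2s}{m-1}\big)n+9m\kappa$.*

*Proof.* Taking a convex hull changes neither quantity, and $\mathcal Z$ adds at most $8m\kappa$ to each. So it suffices to consider pairs of points in $\mathcal P_h\cup\mathcal T_h$.

*Diameter.* Every $S\in\mathcal P_h$ is at least 1 on $H$ and at most 0 off $H$. For $T\in\mathcal T_h$, the difference $S-T$ is thus nonnegative on $H$ and nonpositive off $H$. It also sums to zero, so
$$\|S-T\|_1=2\langle H,S-T\rangle\le2(v-f)K+2\eta n=2N\big(\theta(1-f)+(1-\theta)f\big)+2\eta n .$$

Points of $\mathcal T_h$ lie entrywise between $0$ and $J$. Points of $\mathcal P_h$ lie between $\Psi(0)$ and $\Psi(J)$. In both cases the lower corner sums to $0$, the upper corner sums to $N$, and the points sum to $fN$. By the triangle inequality through either corner, two points of the same set are within distance $2N\min\{f,1-f\}$. This is at most $2N(\theta(1-f)+(1-\theta)f)$. Since $2\eta n\le m\kappa$, the bound follows.

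*Width.* Every $S\in\mathcal P_h$ equals 2 on $H$ and lies in $[-\frac2{m-1},1]$ off $H$. For $T\in\mathcal T_h$, each row of $S-T$ therefore attains its maximum on $H$. So for every assignment $A$,
$$\langle A,S-T\rangle\le2n-\langle H,T\rangle\le(1+s/m+\eta)n .$$
The other differences, of the forms $T-S$, $S-S'$ and $T-T'$, have all entries at most $1+\frac2{m-1}$. ∎

### A.3 The Query Lower Bound

**Proof of Theorem 6, part 1.** With the diameter parameters, $vK=(f+\theta(1-f))N$. Since $\theta=(1-f)/s$, the ratio of the main terms in Lemmas 9 and 10 is
$$\frac{f+\theta(1-f)}{2\big(\theta(1-f)+(1-\theta)f\big)}=\frac12+\frac1{2\left(\frac1f+\frac s{1-f}-2\right)} .$$
At $f=1/(1+\sqrt s)$, the last parenthesis equals $s+2\sqrt s-1$. By continuity, we can fix a rational $\theta=k/m<1/s$ for which the ratio exceeds $c$. With the width parameters the ratio is $2/(1+\frac{2s}{m-1})$, and we fix $m$ so that it exceeds $c'$.

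The error terms in both lemmas are $O(m\eta n+m)$. Fix a sufficiently small rational $\eta$. The regret in Lemma 9 then exceeds $cL$, or $c'w$, by $\Omega(n)$. For large $n$ this excess is greater than 1, even after rescaling. Hence:

(∗) *If an $s$-lottery succeeds on $\mathcal S_h$, then one of its two tests detects $h$.*

Let the adversary for $\mathcal S_h$ return the answer of Lemma 8 whenever that answer is correct, and a fixed correct answer otherwise. Consider an algorithm making at most $Q$ calls. Fix its random bits and run it on $\mathcal S_\varnothing$ with the answers of Lemma 8. Its queries and output yield at most $2Q+2$ tests, none of which depends on $h$.

If no test detects $h$, the run on $\mathcal S_h$ is identical, and it fails by (∗). By (6), the success probability over uniform $h$ and the random bits is at most
$$(4Q+4)\exp(-2\eta^2n/m^2).$$
Success probability $2/3$ therefore requires $Q=2^{\Omega(n)}$. ∎

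### A.4 Computational Hardness

Keep the constants $k,m,\eta$ from A.3. Following [7], we let the secret encode a satisfying assignment of a formula. We use the following theorem [8]. Given at most $M$ distinct points of $\mathbb F^2$, one can list all polynomials of degree at most $d$ that pass through more than $\sqrt{dM}$ of them, deterministically and in time polynomial in $M$, $d$ and $|\mathbb F|$.

**Lemma 11 (Decoding from a Test).** *For every $d$ there is a polynomial-time map $y\mapsto h^y$ from $\{0,1\}^d$ to $\mathbb Z_m^n$, with $d\le n\le\operatorname{poly}(d)$, that has the following property. Given a rational test $Y$, one can deterministically compute in polynomial time a list containing every $y$ such that $Y$ detects $h^y$.*

*Proof.* Let $\ell=2^t$ be the least power of two that is at least $16dm^4/\eta^4$. Let $\mathbb F$ be the field with $\ell$ elements, and fix a bijection $\beta:\mathbb F\to\{0,1\}^t$. Index the papers by $(i,z)\in\mathbb F\times\mathbb Z_m^t$, so that $n=\ell^{1+\log_2m}$. Let $g_y$ be the polynomial with coefficient vector $y$, and set
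$$h^y_{(i,z)}=z\cdot\beta(g_y(i))\bmod m .$$

For $\alpha\in\mathbb F$, define an $m^t\times m$ matrix $G_\alpha$. Its row $z$ is the indicator of the $k$ consecutive reviewers starting at $z\cdot\beta(\alpha)$, with $\theta$ subtracted from each entry.

These matrices are pairwise orthogonal. If $\alpha\ne\alpha'$, then $\beta(\alpha)-\beta(\alpha')$ has an entry $\pm1$. For uniform $z$, the difference of the two starting points is therefore uniform on $\mathbb Z_m$. The inner product of the two rows is the overlap of the two intervals minus $k^2/m$, which averages to zero.

Let $Y_i$ be the block of $Y$ with first index $i$, and put $r_i(\alpha)=m^{-t}\langle Y_i,G_\alpha\rangle$. In this normalized inner product, $Y_i$ and $G_\alpha$ have squared norm at most $m$. Bessel's inequality gives $\sum_\alpha r_i(\alpha)^2\le m^2$. So $|r_i(\alpha)|\le m$, and at most $M=4m^2\ell/\eta^2$ pairs $(i,\alpha)$ have $|r_i(\alpha)|>\eta/2$.

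If $Y$ detects $h^y$, then $\big|\ell^{-1}\sum_ir_i(g_y(i))\big|>\eta$. Hence $g_y$ passes through more than $\eta\ell/(2m)\ge\sqrt{dM}$ of these pairs, and the theorem of [8] finds it. ∎

**Proof of Theorem 6, part 2.** Suppose a randomized polynomial-time algorithm finds, with constant probability, the solution of any uniquely satisfiable Boolean formula. Then NP = RP [16].

Let $\Phi$ be a formula in $d$ variables with at most one solution. We may assume $d$ is large enough for (∗) to hold. Define an adversary that handles a query $U$ as follows.

1. Compute $S^\circ$ and the two tests of Lemma 8.
2. Decode both tests by Lemma 11.
3. If a listed $y$ satisfies $\Phi$, optimize over $\mathcal P_{h^y}$ and over $\mathcal T_{h^y}+\mathcal Z$ by linear programming, and return the better point.
4. Otherwise return $S^\circ$.

This deterministic program runs in polynomial time, and its code can be written down from $\Phi$. If $\Phi$ is unsatisfiable, it is a correct adversary for $\mathcal S_\varnothing$. If $\Phi$ has the unique solution $y$, it is a correct adversary for $\mathcal S_{h^y}$. Indeed, on each query it either finds $y$, or neither test detects $h^y$ and Lemma 8 applies.

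Give this code to the supposed algorithm, and decode the two tests of its output. If $\Phi$ has the solution $y$, then by (∗) the list contains $y$ with probability at least $2/3$. Checking each listed candidate against $\Phi$ finds it. Hence NP = RP. ∎

**Proof of Corollary 7.** By Theorem 4, $s=\lceil1/(2\varepsilon)\rceil$ suffices. By Theorem 6, any sufficient $s$ satisfies $s+2\sqrt s-1\ge1/(2\varepsilon)$. This gives $s\ge1/(2\varepsilon)-O(\varepsilon^{-1/2})$. ∎
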